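# A Round Hierarchy for Wiretapped Commitment

Claude

*Autonomous unpublished manuscript*

**Abstract.** In wiretapped commitment, Alice commits to a string over a noisy channel that an eavesdropper, Eve, also observes. Yadav, Mamindlapally and Budkuley studied this task on binary symmetric channels, both without collusion (1-privacy) and with it (2-privacy). Their capacity-achieving schemes use a single challenge from the receiver, Bob. We show that on general finite channels no fixed number of challenges achieves even a constant fraction of the capacity.

Given any $0\le a_0\le\dots\le a_d$ and $\varepsilon>0$, we construct a wiretap channel whose best rate with $r$ challenges is within $\varepsilon$ of $a_{\min(r,d)}$, for every $r$ and in both privacy regimes. Its two outputs are independent given the input. Its alphabets are large and depend on the prescribed numbers, and some of its inputs are redundant for Bob. The converse allows arbitrary messages of any length and needs no Markov assumption on the transcript.

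## I. Introduction

Commitment [1] lets Alice fix a value now and disclose it to Bob later. Consider a bidder who files a sealed bid over a radio link while a competitor listens. The bid must stay hidden from both the auctioneer and the competitor, and the bidder must be unable to change it. Channel noise can provide these guarantees against computationally unbounded parties [2]. We ask how many times the auctioneer must speak if the link is to be used efficiently.

In the classical capacity results, very little interaction is needed. Without an eavesdropper, Winter, Nascimento and Imai [3] attain the commitment capacity of every finite memoryless channel with no public discussion. For unfair noisy channels, Crépeau, Dowsley and Nascimento [5], following [4], use two hash challenges. A one-way scheme for a more general noise model appears in [6].

The closest work is that of Yadav, Mamindlapally and Budkuley [7], who introduced wiretapped commitment. For binary symmetric marginals with crossover probabilities $p$ and $q$, they obtain the 1-private capacity $\min\{h(p),h(q)\}$, using a Markov assumption on the transcript in the converse. For independent noise they obtain the 2-private capacity $h(p)+h(q)-h(p(1-q)+q(1-p))$. Both schemes need only one challenge. We show that this feature does not extend to all finite channels, even those with independent noise.

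Round separations are known for other problems. They hold for one-shot transformations of secret correlations [8], for key agreement with limited communication [9], [10], and for black-box constructions of computationally binding commitments [11]. Our setting has many channel uses, unlimited communication and unbounded adversaries. To our knowledge, no round hierarchy was known for a commitment capacity.

Our contributions are as follows.

- We show that the capacity, as a function of the number of challenges, can approximate any finite nondecreasing sequence of nonnegative numbers (Theorem 1). In particular, one extra challenge can raise it from at most $\varepsilon$ to at least $1/\varepsilon$ (Corollary 1).
- We give a converse for bounded-round protocols, based on an attack by Alice during the commit phase that Bob cannot detect. It needs no collusion. The matching scheme withstands collusion, and its challenges are just fresh random coins.

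Several ingredients come from earlier work. Producing a second opening by resampling is standard (see [11], [14]), and resampling round by round is central to [11]. Separating values that an eavesdropper can guess from those she cannot follows the heavy-query method of [12], [13]. We also use the monotonicity of conditional mutual information under public discussion [16].

**Organization of the paper:** Section II fixes notation. Section III describes the model and the channel. Section IV states the results, and Section V proves them, with the lemmas deferred to the Appendix. Section VI lists open questions.

## II. Notation and Preliminaries

All random variables take finitely many values, and logarithms are binary. We write $h$ for binary entropy, $H_\infty$ for min-entropy and $\|P-P'\|$ for total variation distance. Boldface denotes a sequence of length $n$, whose positions we call *letters*.

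If $P\le 2^bP'$ pointwise, with $b\ge 0$, then
$$D(P\|P')\le (b+2)\|P-P'\|. \tag{1}$$
Indeed, $x\log x\le (x-1)(b+\log e)$ for $1\le x\le 2^b$, and $x\log x\le0$ for $x<1$.

**Lemma 1 (Leftover hashing [15]).** *Let $H_\infty(A)\ge k$, and let $V$ take at most $2^b$ values. Let $\phi$ be drawn, independently of $(A,V)$, from a 2-universal family with $l$ output bits. Then $(\phi(A),\phi,V)$ is within $2^{(l+b-k)/2}$ of $(A',\phi,V)$, where $A'$ is an independent uniform string.*

The next lemma says that overwriting a random function at an unpredictable point is hard to notice.

**Lemma 2 (Planting).** *Let $\phi$ be a uniformly random function from a finite set $\mathcal E$ to a set of size $k$. Let $(E,\sigma)$ be independent of $\phi$, with $E\in\mathcal E\cup\{\bot\}$. Overwrite $\phi(E)$ by $\sigma$ unless $E=\bot$. Call $e\in\mathcal E$ likely if $\mathbb P(E=e)>2^{-\lambda}$. The resulting law is at most $k$ times the uniform law, and its distance from the uniform law is at most*
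$$\mathbb P(E\text{ is likely})+\sqrt{k2^{-\lambda}}.$$

The proof is in Appendix A.

## III. System Model and Problem Description

We use the model of [7] and count Bob's messages. A memoryless wiretap channel $W_{Y,Z|X}$ delivers $Y$ to Bob and $Z$ to Eve. It is *independent* if $W_{Y,Z|X}=W_{Y|X}W_{Z|X}$. Alice and Bob also share an authenticated public link, which Eve reads. Their private random keys are $K_A$ and $K_B$, and Alice's string $C$ is uniform on $\{0,1\}^{nR}$.

**Definition 1 (Protocol with $r$ challenges).** The commit phase has turns $t=0,\dots,r$.

- Each turn $t\ge1$ begins with a public message from Bob, called a *challenge*. It may be any function of $K_B$, his channel outputs so far and the transcript so far.
- In every turn, Alice then sends a public message and uses the channel a prescribed number of times, possibly zero. Her message and inputs are functions of $C$, $K_A$ and the transcript.

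There are $n$ channel uses in total, and message lengths are unrestricted. With $M$ the final transcript, the views are $V_B=(K_B,\mathbf Y,M)$ and $V_E=(\mathbf Z,M)$. In the reveal phase, Alice announces an *opening* $(\tilde c,\tilde{\mathbf x})$, which Bob accepts or rejects using $V_B$.

**Definition 2 (Security).** A protocol is:

- *$\epsilon$-sound* if an honest opening is rejected with probability at most $\epsilon$;
- *$\epsilon$-1-concealing* if $I(C;V_B)\le\epsilon$ for every strategy of Bob;
- *$\epsilon$-secure* if $I(C;V_E)\le\epsilon$;
- *$\epsilon$-1-binding* if, whatever Alice does in either phase, the probability that she produces two openings with different strings that Bob would both accept is at most $\epsilon$.

For *2-concealing* and *2-binding*, the dishonest party also sees Eve's outputs as they arrive.

For $j\in\{1,2\}$, let $\mathbb C_j^{(r)}$ be the supremum of the rates achievable under $j$-privacy with at most $r$ challenges, where $\epsilon\to0$ as $n\to\infty$. For $r=\infty$ the number of challenges may depend arbitrarily on $n$, so $\mathbb C_j^{(\infty)}$ is the capacity $\mathbb C_j$ of [7]. Clearly $\mathbb C_2^{(r)}\le\mathbb C_1^{(r)}$.

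We now describe our channel. Its parameters are positive integers $d,\Delta,N,\lambda$, a probability $\rho\in(0,1)$, and probabilities $\beta_0,\dots,\beta_d$.

Take the complete $\Delta$-ary tree of depth $d$, and let $m$ be its number of nodes. Write $|v|$ for the depth of $v$, and $u\preceq v$ if $u$ lies on the path from the root to $v$, endpoints included. Two nodes are *incomparable* if neither precedes the other.

Put $\mathcal Q=\{0,1\}^{4\lambda}$. A *cell at $v$* is a tuple $(q_u)_{u\preceq v}$ of elements of $\mathcal Q$. A *table* assigns an $N$-bit string to every cell at every node. The channel $\mathsf E_\rho$ shows each cell of a table independently with probability $\rho$ and erases it otherwise.

**Definition 3 (Tree channel).** There are two kinds of input.

A *regular input* consists of *payloads* $s=(s_0,\dots,s_d)$, each of $N$ bits, and a *lock* $q_v\in\mathcal Q$ for each node $v$. It *marks* the cell $(q_u)_{u\preceq v}$ at each node $v$. The channel draws a table $T$ whose marked cell at $v$ holds $s_{|v|}$ and whose other cells are independent and uniform. Bob receives $\mathsf E_\rho(T)$. Using independent coins, the channel gives Eve:

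- (E1) each payload $s_k$, erased with probability $\beta_k$;
- (E2) for each node $v$, a uniformly random function $g_v:\mathcal Q\to\{0,1\}^{3\lambda}$ and the value $g_v(q_v)$;
- (E3) for each incomparable pair $\{u,v\}$, a uniformly random function $f_{uv}:\mathcal Q^2\to\{0,1\}^{(d+1)N}$ and the masked string $s\oplus f_{uv}(q_u,q_v)$.

A *special input* is a pair $(\kappa,U)$. The *blocking rule* $\kappa$ assigns to each internal node $u$ and each $q\in\mathcal Q$ a set $\kappa_u(q)$ of at most $d$ children of $u$. A cell $(q_u)_{u\preceq v}$ is *blocked* if some node $u$ has a child $w\preceq v$ with $w\in\kappa_u(q_u)$. The object $U$ is a table in which blocked cells may already be erased. Bob receives the blocked cells of $U$ as they are, and the others through $\mathsf E_\rho$. Eve receives $(\kappa,U)$.

The tree channel is finite and independent. Regular inputs are redundant for Bob in the sense of [3], since their output laws are mixtures of those of special inputs. They cannot be discarded, because Eve sees every special input in full.

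## IV. Our Main Results

**Theorem 1 (Round hierarchy).** *Let $d\ge1$, $0\le a_0\le\dots\le a_d$ and $\varepsilon>0$. There is a tree channel such that, for every $r\in\{0,1,2,\dots\}\cup\{\infty\}$,*
$$a_{\min(r,d)}-\varepsilon\;\le\;\mathbb C_2^{(r)}\;\le\;\mathbb C_1^{(r)}\;\le\;a_{\min(r,d)}+\varepsilon .$$
*The lower bound is achieved with challenges that are independent of Bob's outputs. The upper bound needs only soundness, 1-binding and the weak secrecy condition $I(C;V_E)=o(n)$.*

The converse is in Section V-A and the scheme is in Section V-B. Taking $d=r+1$, $a_0=\dots=a_r=0$ and $a_d=1/\varepsilon+\varepsilon$ gives the following.

**Corollary 1.** *For every integer $r\ge0$ and every $\varepsilon>0$, some finite independent wiretap channel has $\mathbb C_1^{(r)}\le\varepsilon$ and $\mathbb C_2^{(r+1)}\ge1/\varepsilon$.*

The mechanism is as follows. Bob can hold Alice to the payload $s_k$ only if she gives up the locks along a path to depth $k$. She cannot give up two incomparable locks, because Eve would then recover all the payloads. So one path must be selected. If a child is selected while its parent's lock is still undetermined, a cheating Alice can choose that lock so as to block the child. Each lock must therefore be fixed before the next node is chosen, which costs one challenge per level.

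## V. Proofs

Choose the parameters in this order:

1. Take an integer $N\ge\max(1,a_d)$, and put $\beta_k=(a_k-a_{k-1})/N$, where $a_{-1}=0$.
2. Take $\delta\in(0,1/6)$ with $h(3\delta)+3\delta(d+1)N\le\varepsilon/3$, and an integer $\Delta\ge2d^2/\delta$.
3. Take $\rho$ small enough and $\lambda$ large enough for the estimates below.

Throughout, $\ell=\min(r,d)$. The symbol $\xi$ denotes quantities that depend only on $(d,\Delta,N,\lambda)$ and tend to zero as $\lambda\to\infty$.

### A. Converse analysis under 1-privacy

Fix a protocol of rate $R$ with $r$ challenges. Suppose it is $\epsilon_n$-sound and $\epsilon_n$-1-binding, and that $I(C;V_E)\le n\epsilon_n$. Our estimates are uniform in $r$, so they also cover $r=\infty$.

We may assume that Alice's message in each turn lists that turn's special inputs and their positions. Eve sees them anyway, and Bob can ignore the list. Objects indexed by a letter $i$ below are void when that letter is special.

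Let $\Theta$ consist of $C$, $K_A$ and the coins that generate $\mathbf Z$. Together with the challenges, $\Theta$ determines Alice's messages, $\mathbf X$ and $\mathbf Z$. Let $M_t$ be the transcript through turn $t$. Letters are numbered in time order. Letter $i$ is sent in turn $t_i$, with payloads $S_{i,k}$, locks $Q_{i,u}$ and table $T_i$. Let $G_i$ be part (E2) of $Z_i$.

**Exposure times.** If $r<d$, the *checkpoints* of letter $i$ are $t_i,\dots,r$. If $r\ge d$, its only checkpoint is $r$. Either way there are at most $d$ of them.

At a checkpoint $t$, the lock $Q_{i,u}$ is *heavy* if its realized value $q$ satisfies
$$\mathbb P(Q_{i,u}=q\mid M_t,G_{<i})>2^{-2\lambda}$$
in the honest execution. Otherwise it is *light*. Let $\tau_{i,u}$ be the first checkpoint at which it is heavy, or $\infty$ if there is none.

At letter $i$, a node $u$ is *exposed* if $\tau_{i,u}<\infty$. A node $v$ is *open* if every $u\preceq v$ is exposed. The letter has a *clash* if two incomparable nodes are exposed.

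**An augmented execution.** We add variables to the honest execution that do not affect it. If $r<d$, then for each regular letter $i$, internal node $u$ and turn $t\in\{t_i,\dots,r\}$, we draw a *raw map* $\tilde\Phi_{i,u,t}$ from $\mathcal Q$ to the children of $u$. It is uniformly random, with one exception:

> If $\tau_{i,u}\ge t$ and some child $w$ of $u$ has $\tau_{i,w}=t$, then $\tilde\Phi_{i,u,t}(Q_{i,u})$ is the first such child.

This condition is determined by $\Theta$ and the first $t$ challenges. If $r\ge d$, there are no maps.

Each raw map has a *corrected* version $\Phi_{i,u,t}$. Let $F$ denote the tables and corrected maps drawn so far. After Bob's challenge, if there is one, turn $t$ proceeds in three steps.

- (A1) Go through the regular letters with $t_i<t$ and the internal nodes in a fixed order. Draw the raw map with index $t$, and let $\mu$ be its conditional law given $F$ and the current transcript. Obtain the corrected map from it by a maximal coupling of $\mu$ with the uniform law. The corrected map is then exactly uniform given $F$ and the transcript. It differs from the raw map with conditional probability $\|\mu-\mathrm{unif}\|$.
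- (A2) Alice sends her message. For each regular letter with $t_i=t$, draw $T_i$ and the raw maps with index $t$. For these maps put $\Phi=\tilde\Phi$.
- (A3) Draw Bob's outputs for this turn, with $Y_i=\mathsf E_\rho(T_i)$ for regular letters.

Write $T_{i,v}$ for the part of $T_i$ at node $v$. The protocol depends on the tables only through $\mathbf Y$, and does not depend on the maps. This gives the following property.

> (P) Given $(\Theta,V_B)$, the raw maps and the subtables $T_{i,v}$ are mutually independent. In $T_{i,v}$, the shown cells agree with $Y_i$, the marked cell holds $S_{i,|v|}$, and the other cells are independent and uniform.

The corrected maps define a blocking rule $\kappa_{i,u}(q)=\{\Phi_{i,u,t}(q):t_i\le t\le r\}$, whose sets have size at most $d$. The raw maps define a rule in the same way. Both rules are empty if $r\ge d$. Let $\mathcal B_i$ be the set of cells at open nodes that the *raw* rule blocks. The bound on the number of challenges enters through the next claim.

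**Claim 1.** *If letter $i$ has no clash and $v$ is an open node with $|v|>r$, then the marked cell at $v$ lies in $\mathcal B_i$.*

*Proof.* The path to $v$ has at least $r+2$ nodes, whose exposure times lie in $\{0,\dots,r\}$. These times cannot be strictly increasing. So the path contains a node $u$ and its child $w$ with $\tau_{i,u}\ge\tau_{i,w}=:t$. As there is no clash, $w$ is the only exposed child of $u$. Hence $\tilde\Phi_{i,u,t}(Q_{i,u})=w$, which blocks the marked cell. ∎

**What Alice is bound to.** Let $\tilde U_i$ be $T_i$ with the cells in $\mathcal B_i$ replaced by the corresponding cells of $Y_i$. Put $e_i=1$ if some corrected map of letter $i$ differs from its raw map, and $e_i=0$ otherwise. Define $\Omega=(\Omega_1,\dots,\Omega_n)$ by
$$\Omega_i=\begin{cases}(\mathcal B_i,\tilde U_i)&\text{if }e_i=0,\\ (\emptyset,T_i)&\text{if }e_i=1.\end{cases}$$

**Lemma 3.** $H(C\mid\Omega,M)\le1+3\epsilon_n nR$.

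The proof is in Appendix B. It shows that a cheating Alice can reproduce the augmented execution exactly using special inputs, and then resample her opening given $(\Omega,M)$.

The variable $\Omega$ is a function of three parts:

- $\Omega^{(1)}$: all exposure times, the raw maps at open nodes, and the parts of the $\tilde U_i$ at open nodes;
- $\Omega^{(2)}$: the subtables $T_{i,v}$ at nodes that are not open;
- $\Omega^{(3)}$: the flags $\mathbf e$, and the tables $T_i$ with $e_i=1$.

**Lemma 4.** *For sufficiently large $\lambda$,*
$$I(C;\Omega^{(1)},V_B)\le n(\epsilon_n+a_\ell+\rho mN+\xi), \tag{2}$$
$$I(C;\Omega^{(2)}\mid\Omega^{(1)},V_B)\le n\xi(1+R), \tag{3}$$
$$I(C;\Omega^{(3)}\mid\Omega^{(1)},\Omega^{(2)},V_B)\le n\xi. \tag{4}$$

The proof is in Appendices C and D. Combining the two lemmas with the chain rule gives
$$\begin{aligned}nR&=H(C\mid\Omega,M)+I(C;\Omega,M)\\&\le1+3\epsilon_nnR+n\big[\epsilon_n+a_\ell+\rho mN+\xi(1+R)\big].\end{aligned}$$
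Letting $n\to\infty$, we obtain $R\le(a_\ell+\rho mN+\xi)/(1-\xi)$. This is at most $a_\ell+\varepsilon$ when $\rho$ is small and $\lambda$ is large, which proves the upper bound.

### B. Achievability under 2-privacy

Assume $a_\ell>\varepsilon$, since otherwise there is nothing to prove. Put $R=a_\ell-\varepsilon$.

The *word* of a sequence of regular inputs is $\mathbf S=(S_{i,0},\dots,S_{i,\ell})_{i\le n}$. Colour the words greedily so that distinct words differing in at most $3\delta n$ letters get different colours. By the Hamming ball bound and the choice of $\delta$, this colouring $\chi$ needs at most $2^{n\varepsilon/3}$ colours.

*Commit phase.*

- (C1) Alice sends $n$ independent uniform regular inputs. For each letter $i$ she publishes the lock of the root, which we denote by $v_{i,0}$.
- (C2) In turn $t=1,\dots,\ell$, Bob publishes, for each $i$, an independent uniform child $v_{i,t}$ of $v_{i,t-1}$. Alice publishes the locks $Q_{i,v_{i,t}}$. She treats an invalid choice as the first child.
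- (C3) At the end of turn $\ell$, Alice draws a 2-universal hash function $\mathrm{Ext}$ with $nR$ output bits. She publishes $\chi(\mathbf S)$, $\mathrm{Ext}$ and $C\oplus\mathrm{Ext}(\mathbf S)$.

*Reveal phase.*

- (R1) Alice announces $\tilde c$ and regular inputs $\tilde{\mathbf x}$, with word $\tilde{\mathbf s}$.
- (R2) Bob checks $\chi(\tilde{\mathbf s})$ and $\tilde c\oplus\mathrm{Ext}(\tilde{\mathbf s})$ against the values from (C3).
- (R3) For each $i$ and each $k\le\ell$, he inspects the cell of $Y_i$ at $v_{i,k}$ indexed by the published locks. It must be erased or equal to $\tilde s_{i,k}$. He accepts if all checks pass.

**Soundness.** An honest opening is always accepted.

**2-concealing and secrecy.** Consider one channel use with a uniform regular input. For a path $\pi$ from the root to depth $\ell$, let $O(\pi)$ consist of $Y$, $Z$ and the locks on $\pi$. Define the bounded random variable
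$$\iota=\min_\pi H_\infty\big(P_{S_0,\dots,S_\ell\mid O(\pi)}\big),$$
where each posterior is evaluated at the realized observation.

**Lemma 5.** *$\mathbb E\iota\to a_\ell$ as $\rho\to0$ and $\lambda\to\infty$.*

The proof is in Appendix E. We take $\rho$ and $\lambda$ such that $\mathbb E\iota\ge a_\ell-\varepsilon/6$ for every $\ell\le d$.

Fix the coins of a coalition of Bob and Eve. Before (C3), its view consists of $O_i(\pi_i)$ for $i\le n$, with adaptively chosen paths $\pi_i$. Each challenge is a function of earlier parts of this view. The event that the view takes a given value is therefore an intersection of events $\{O_i(\pi_i)=o_i\}$ with fixed paths.

It follows that the posterior of $\mathbf S$ is a product over letters, with min-entropy at least $\sum_i\iota_i$. The $\iota_i$ are i.i.d. and do not depend on the coalition's strategy. By Hoeffding's inequality, their sum is at least $n(a_\ell-\varepsilon/3)$ except with exponentially small probability.

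Apply Lemma 1 with side information $\chi(\mathbf S)$. It shows that $\mathrm{Ext}(\mathbf S)$ is exponentially close to uniform given the earlier view, $\chi(\mathbf S)$ and $\mathrm{Ext}$. The leakage $I(C;V_B,V_E)$ equals $nR$ minus the corresponding conditional entropy of $\mathrm{Ext}(\mathbf S)$. By (1), it is exponentially small. This also bounds $I(C;V_E)$.

**2-binding.** For a regular input, give the coalition of Alice and Eve the table $T_i$, and regard its blocking rule as empty. Each letter then has a rule and a table, both known to the coalition and fixed in turn 0. Draw the coins of $\mathsf E_\rho$ in advance. They are independent of the coalition's view, including the challenges.

Call letter $i$ *spoiled* if, for some $t$, the child $v_{i,t}$ lies in the set that its rule assigns to the published lock of $v_{i,t-1}$. That lock is published before the child is drawn. Given the past, these events are independent across letters in each turn, and each has probability at most $d/\Delta\le\delta/(2d)$. By Hoeffding's inequality, at most $\delta n$ letters are spoiled, except with probability $d\,e^{-n\delta^2/(2d^2)}$.

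At an unspoiled letter, all cells inspected in (R3) are unblocked. Their contents in the table give a reference value for that letter of the word.

Two openings with different strings that both pass (R2) have distinct words of the same colour. These words differ in more than $3\delta n$ letters, hence in more than $2\delta n$ unspoiled letters. One of them therefore disagrees with the reference in more than $\delta n$ unspoiled letters. It passes (R3) only if all the offending cells are erased, which has probability at most $(1-\rho)^{\delta n}$.

The binding error is thus exponentially small. This completes the proof of Theorem 1. ∎

## VI. Concluding Remarks and Discussion

Without an eavesdropper, commitment capacity needs no challenge [3]. On the binary channels solved in [7], one challenge suffices. Theorem 1 shows that on general finite wiretap channels, monotonicity is, up to an arbitrarily small error, the only constraint on finitely many of the values $\mathbb C_j^{(r)}$. Our scheme satisfies the Markov condition $M-\mathbf X-\mathbf Y$ assumed in [5], [7], so the hierarchy also holds within that class of protocols.

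The converse relies on Alice deviating during the commit phase. By contrast, the converse of [3] needs only passive cheating.

Three questions remain open.

1. We make the rate with $r$ challenges arbitrarily small, but we do not show that it can be exactly zero while $r+1$ challenges give a positive rate.
2. Our channel depends on $d$. We do not know whether a single finite channel can have $\mathbb C_2^{(r)}<\mathbb C_2$ for every finite $r$.
3. Our construction uses large alphabets and redundant inputs. We do not know whether the 2-private hierarchy persists without them.

## Appendix

### A. Proof of Lemma 2

Relative to the uniform law, the density at a function $\varphi$ is
$$\mathbb P(E=\bot)+k\sum_e\mathbb P(E=e,\sigma=\varphi(e))\le k.$$
It equals $1+\sum_e\zeta_e$, where $\zeta_e=k\,\mathbb P(E=e,\sigma=\varphi(e))-\mathbb P(E=e)$.

For uniform $\varphi$, the $\zeta_e$ are independent and centred. They satisfy $\mathbb E|\zeta_e|\le2\,\mathbb P(E=e)$ and $\mathbb E\zeta_e^2\le k\,\mathbb P(E=e)^2$. The distance from uniform is $\frac12\mathbb E|\sum_e\zeta_e|$. Use the first estimate for the likely points. The sum over the remaining points has variance at most $k2^{-\lambda}$, and Cauchy–Schwarz finishes the proof. ∎

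### B. Proof of Lemma 3

*Step 1: conditional independence.* In the augmented execution, the probability of a partial history is a product of two factors. One involves only $\Theta$, the raw maps, $F$ and the transcript. The other involves only $K_B$, Bob's outputs, $F$ and the transcript. So, given $F$ and the transcript at any moment, $\Theta$ and the raw maps are independent of $K_B$ and Bob's outputs so far.

In particular, the variables generated in (A1) and (A2) have the same conditional law given $F$ and the transcript whether or not we also condition on Bob's private data.

*Step 2: the attack.* A cheating Alice maintains $F$ and the transcript, but does not choose $\Theta$. In turn $t$ she acts as follows.

1. She adds to $F$ the corrected maps of step (A1). She drew these uniformly when the corresponding letters were sent, as described in item 3.
2. She samples her message, the new tables and the new maps of step (A2) from their conditional law given $F$ and the transcript. She sends the message, and any special inputs it lists.
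3. For each new regular letter $i$, she draws independent uniform maps $\Phi_{i,u,t'}$ for all $t'>t$, if $r<d$. This determines $\kappa_i$. She erases each blocked cell of $T_i$ independently with probability $1-\rho$, and sends the result together with $\kappa_i$ as a special input.

In item 3, Bob's output has law $\mathsf E_\rho(T_i)$ whatever $\kappa_i$ is. The maps drawn in advance therefore remain uniform, and independent of $F$, the transcript and Bob's data, until they are added to $F$. This matches (A1). By Step 1 and induction, $(F,V_B)$ has exactly the same law as in the augmented execution.

At the end, Alice samples $\Theta$ and the raw maps given $(F,M)$. By Step 1, the whole collection now has the augmented law. She can compute $\Omega$: when $e_i=0$, the cells in $\mathcal B_i$ are blocked by $\kappa_i$, so she knows what Bob received there.

*Step 3: two openings.* We claim that
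$$\Theta-(\Omega,M)-(K_B,\mathbf Y) \tag{5}$$
is a Markov chain. A value of $\Omega$ specifies, for each regular letter, a set of cells, the output $Y_i$ on that set, and the table $T_i$ off that set. The set itself is a function of $\Theta$, the raw maps, $F$ and $M$.

Split the likelihood $P(Y_i\mid T_i)$ into its factors on and off this set. Given $\Omega$, the first factor depends only on $T_i$ and the second only on $Y_i$. The joint probability thus separates into a factor free of $(K_B,\mathbf Y)$ and a factor depending only on $(K_B,\mathbf Y,\Omega,M)$. Summing over $F$ and the raw maps proves (5).

Alice now draws a fresh $\Theta'$ from the conditional law of $\Theta$ given $(\Omega,M)$. By (5), both $(\Theta,V_B)$ and $(\Theta',V_B)$ have the honest law. Each of the two resulting openings is accepted with probability at least $1-\epsilon_n$.

Let $C'$ be the string in $\Theta'$. Binding gives $\mathbb P(C\ne C')\le3\epsilon_n$. Since $C-(\Omega,M)-C'$ is a Markov chain, Fano's inequality proves the lemma. ∎

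### C. Two auxiliary claims

Put $b=m(N+d\log\Delta)$. For $1\le t\le r<d$, let $B_t$ consist of $K_B$, Bob's outputs before turn $t$, and $F$ at the end of step (A1) of turn $t$.

**Claim 2.** *The following bounds hold.*

- (a) $I(\Theta;K_B,\mathbf Y\mid M)\le n\rho mN$.
- (b) $I(\Theta;K_B,\mathbf Y,\mathbf T,\text{all raw maps}\mid M)\le nb$.
- (c) $I(\Theta;B_t\mid M_{t-1})\le nb$.

*Proof.* Track $I(\Theta;B\mid M')$ as a collection $B$, initially $K_B$, and the transcript $M'$ grow. It starts at zero. Appending to $M'$ a function of $(\Theta,M')$ or of $(B,M')$ cannot increase it.

Appending a variable $A$ to $B$ increases it by $I(\Theta;A\mid B,M')$. This is at most the average divergence of $P_{A\mid\Theta,B,M'}$ from any law determined by $(B,M')$. Special letters contribute nothing, because their inputs are already in the transcript.

For (a), compare $Y_i$ with a uniform table passed through $\mathsf E_\rho$. Each of the $m$ marked cells contributes $\rho N$.

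For (b) and (c), a table contributes at most $mN$, after which $Y_i$ contributes nothing. A raw map contributes at most $\log\Delta$. So does a corrected map, by data processing, since it is generated from its raw map and $(B,M')$. Each letter has at most $md$ maps. In (c), the challenge of turn $t$ is a function of $(B,M_{t-1})$ and need not be appended. ∎

The next claim says that little extra information cannot make many light locks predictable.

**Claim 3.** *Fix a node $u$, a turn $t$ and a variable $B$ with $I(\Theta;B\mid M_t)\le nb'$. For each letter $i$ that has $t$ as a checkpoint, let $\mathcal A_i\subseteq\mathcal Q$ be determined by $(B,M_t)$, with $|\mathcal A_i|\le2^\lambda$. Then*
$$\sum_i\mathbb P\big(Q_{i,u}\in\mathcal A_i\text{ and }Q_{i,u}\text{ is light at }t\big)\le\frac{n(b'+1)}{\lambda-1}.$$

*Proof.* Put $J=(M_t,G_{<i})$. Let $\mathcal A_i'$ consist of those $q\in\mathcal A_i$ with $\mathbb P(Q_{i,u}=q\mid J)\le2^{-2\lambda}$. Let $E_i$ be the event that letter $i$ is regular and the hash value for $u$ in $G_i$ lies in $g_{i,u}(\mathcal A_i')$. Then $\mathbb P(E_i)$ is at least the $i$-th summand.

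The function $g_{i,u}$ is independent of $(X_i,J)$, because the honest parties never see $\mathbf Z$. Suppose $B$ and $G_i$ were drawn independently given $J$. Then $E_i$ would require either that the lock fall in $\mathcal A_i'$ or that a hash collision occur. Its probability would be at most
$$2^{\lambda}2^{-2\lambda}+2^{\lambda}2^{-3\lambda}\le2^{1-\lambda}.$$
Data processing for divergence now gives
$$I(B;G_i\mid M_t,G_{<i})\ge(\lambda-1)\,\mathbb P(E_i)-1.$$
The letters in question form an initial segment, and their $G_i$ are functions of $(\Theta,M_t)$. By the chain rule, the left sides sum to at most $nb'$. ∎

### D. Proof of Lemma 4

*Proof of (2).* For a regular letter $i$, let $D_i$ consist of:

- the payloads $S_{i,0},\dots,S_{i,\ell}$;
- the exposure times and the exposed locks;
- all the payloads, if the letter has a clash.

We first show that the law of $\Omega^{(1)}$ given $(\Theta,V_B)$ depends only on $(\mathbf D,V_B)$. A raw map at an open node is planted, if at all, at an exposed lock, with a value determined by the exposure times. At an open node $v$, the position of the marked cell is determined by $D_i$. If $|v|\le r$ or there is a clash, so is its content. Otherwise Claim 1 shows that this cell has been replaced by Bob's output. Property (P) accounts for all other cells.

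Hence
$$\begin{aligned}I(C;\Omega^{(1)},V_B)&\le I(C;\mathbf D,V_B)\\&\le I(C;V_E)+I(C;K_B,\mathbf Y\mid V_E)+H(\mathbf D\mid V_E).\end{aligned}$$
The first term is at most $n\epsilon_n$. The second is at most $n\rho mN$ by Claim 2(a), since $(C,\mathbf Z)$ is a function of $(\Theta,M)$.

For the third term, (E1) shows that $S_{i,0},\dots,S_{i,\ell}$ have conditional entropy at most $\sum_{k\le\ell}\beta_kN=a_\ell$. Eve can estimate the rest of $D_i$ as follows.

For each node and checkpoint, she lists the values that would be heavy. These lists are determined by $(M,G_{<i})$, and have at most $md\,2^{2\lambda}$ entries in total. She tests each entry against the corresponding hash in $G_i$, whose function is independent of the lists and of $X_i$. A wrong entry passes with total probability at most $md\,2^{-\lambda}$.

If no wrong entry passes, she learns all exposure times and exposed locks. If there is a clash, she also learns all payloads from (E3). This part of $D_i$ has at most $m(d+4\lambda)+(d+1)N$ bits, so Fano's inequality bounds its conditional entropy by $\xi$. Thus $H(\mathbf D\mid V_E)\le n(a_\ell+\xi)$.

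*Proof of (3).* Order the pairs $(i,v)$. Let $J_{i,v}$ consist of $C$, $V_B$, $\Omega^{(1)}$ and the earlier entries of $\Omega^{(2)}$. It determines whether $v$ is open at letter $i$.

Suppose $v$ is not open. By (P), given $J_{i,v}$, the erased cells of $T_{i,v}$ form a planted function as in Lemma 2, with $k=2^N$. The planted point is the marked cell if that cell is erased, and $\bot$ otherwise.

Use the chain rule, with the uniform law on the erased cells as reference. Lemma 2 and (1) bound the left side of (3) by
$$(N+2)\sum_{i,v}\Big[\mathbb P\big(v\text{ is not open and the planted point is likely given }J_{i,v}\big)+2^{(N-\lambda)/2}\Big].$$

If $v$ is not open, some $u\preceq v$ has a lock that is light at $r$. For each fixed pair $u\preceq v$, apply Claim 3 with $t=r$. Take $\mathcal A_i$ to be the set of $u$-coordinates of the likely cells, which has size at most $2^\lambda$. Take $B$ to consist of $C$, the exposure times, $K_B$, $\mathbf Y$, the tables and the raw maps.

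Each exposure time takes at most $d+1$ values, so Claim 2(b) allows $b'=R+md+b$. The bound becomes
$$nm(N+2)\left[\frac{(d+1)(R+md+b+1)}{\lambda-1}+2^{(N-\lambda)/2}\right]\le n\xi(1+R).$$

*Proof of (4).* There is nothing to prove if $r\ge d$. Otherwise, consider a map drawn in step (A1) of turn $t$. It is planted only if $\tau_{i,u}\ge t>t_i$, in which case $Q_{i,u}$ is light at $t-1$.

Apply Lemma 2 conditionally on $F$ and the current transcript. The set of likely points is determined by $(B_t,M_{t-1})$ and has size at most $2^\lambda$. Claims 2(c) and 3, summed over nodes and turns, give
$$\bar p:=\frac1n\sum_i\mathbb P(e_i=1)\le md\left[\frac{b+1}{\lambda-1}+\sqrt{\Delta2^{-\lambda}}\right]\le\xi .$$

Let $J=(\Omega^{(1)},\Omega^{(2)},V_B)$. It determines each $\mathcal B_i$, and determines $T_i$ except at the erased cells of $\mathcal B_i$. Let $\nu_J$ be the law that fills those cells independently and uniformly.

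By (P), for each fixed set $\mathcal I$ of letters, the law of $T_{\mathcal I}=(T_i)_{i\in\mathcal I}$ given $(C,J)$ is at most $2^{mN|\mathcal I|}\nu_J$. Intersecting with another event only lowers probabilities. So for every value $z$ of $T_{\mathcal I}$,
$$\mathbb P(\mathbf e=1_{\mathcal I},\,T_{\mathcal I}=z\mid C,J)\le2^{mN|\mathcal I|}\,\nu_J(T_{\mathcal I}=z).$$
Take $\mathbb P(\mathbf e=1_{\mathcal I})\,\nu_J(T_{\mathcal I}=z)$ as the reference law for $\Omega^{(3)}$. This gives
$$I(C;\Omega^{(3)}\mid J)\le H(\mathbf e)+mN\,n\bar p\le n\big(h(\bar p)+mN\bar p\big)\le n\xi.\qquad∎$$

### E. Proof of Lemma 5

Fix a path $\pi$, write $S=(S_0,\dots,S_d)$, and let $Z^\circ$ be part (E1) of $Z$. We modify the joint law of $(S,O(\pi))$ in two stages.

First, replace $Y$ by an independent uniform table passed through $\mathsf E_\rho$. The two versions can be coupled to agree unless a marked cell is shown, so this costs at most $m\rho$ in distance.

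Second, replace the masked strings in (E3), one at a time, by independent uniform strings. In each incomparable pair $\{u,v\}$, at least one node, say $v$, lies off $\pi$. Condition on $S$, $Z^\circ$, all other locks and all random functions except $f_{uv}$. The lock $Q_v$ has $4\lambda$ bits of min-entropy. The other observed values that depend on it have at most $3\lambda+(m-1)(d+1)N$ bits in total. By Lemma 1, the replacement costs at most $2^{(m(d+1)N-\lambda)/2}$.

After these changes, everything in $O(\pi)$ other than $Z^\circ$ is independent of $(S,Z^\circ)$. Therefore
$$\mathbb E\,\big\|P_{S\mid O(\pi)}-P_{S\mid Z^\circ}\big\|\le2\Big(m\rho+m^2\,2^{(m(d+1)N-\lambda)/2}\Big),$$
which tends to zero.

Given $Z^\circ$, the erased payloads are uniform. The min-entropy of $(S_0,\dots,S_\ell)$ given $Z^\circ$ thus has mean $\sum_{k\le\ell}\beta_kN=a_\ell$. The payload alphabet and the set of paths do not depend on $\rho$ or $\lambda$, and min-entropy is bounded and uniformly continuous on a fixed simplex. Hence $\mathbb E\iota\to a_\ell$. ∎
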